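# Trading Tree Depth for Landmark Points: Tight Bounds for Divide-and-Conquer Kernel Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer predictors such as DC-Pred++ send a test point down a hyperplane tree of depth $t$ and then evaluate $m$ kernel terms stored at its leaf. We determine how accurately they can reproduce a kernel machine in the worst case. The setting is a Gaussian kernel of fixed bandwidth, data on the unit sphere in any dimension, and models of unit RKHS norm.

First, for each fixed integer $q\ge1$ and $t^{q-1}\le m<t^q$ with $m\ge2$, the optimal mean squared error has order $t^{-(q+1)}+m^{-q/(q-1)}$, where the second term is absent for $q=1$. Random hyperplanes attain this rate, and trees fitted to the data and the model cannot beat it. Second, in the same range, trees of exact 2-means splits have worst-case error $1/(mt)$ up to a logarithmic factor. For $m=t^\theta$ this is polynomially suboptimal unless $\theta$ is a positive integer. Third, reaching root mean squared error $\varepsilon$ with $O(\varepsilon^{-\alpha})$ tests and terms, $1\le\alpha<2$, takes $\exp(\varepsilon^{-2/p+o(1)})$ leaves, where $p=\lfloor 2/(2-\alpha)\rfloor+1$.

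## 1 Introduction

A kernel machine is slow at test time because its decision value is a long sum of kernel terms. Hsieh, Si and Dhillon [12] shorten this sum by divide and conquer. Their method, DC-Pred++, clusters the data with a kmeans tree and stores a small Nyström model in each leaf. They compare the effects of more clusters and more landmark points experimentally, while their error bounds concern a single Nyström model. This leaves open how much the tree can contribute, and whether kmeans is the right way to build it.

Without a tree, $m$ terms reproduce a unit-norm model with mean squared error $O(1/m)$. We measure the gain over this baseline for the Gaussian kernel on the sphere, in the worst case over the dimension, the data and the model:

1. **The best trade-off is a staircase.** Up to constant factors, the only efficient designs for error $\varepsilon^2$ with $m$ polynomially bounded in $t$ are
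$$t=\varepsilon^{-2/(q+1)},\qquad m=\varepsilon^{-2(q-1)/q},\qquad q=1,2,3,\dots$$
A tree that ignores the data attains each of them. The matching lower bound holds for all hyperplane trees and all landmark points.

2. **Polynomial savings need exponentially many leaves.** For every budget of $\varepsilon^{-\alpha}$ tests and terms, $1\le\alpha<2$, we find the logarithm of the number of leaves required, up to a factor $\log(1/\varepsilon)$. The lower bound allows unbalanced trees fitted to the model.

3. **Kmeans trees miss the staircase.** With exact 2-means splits and $m$ polynomially bounded in $t$, the error is $1/(mt)$ up to a factor $\log t$. With two landmark points per leaf, such a tree can need depth of order $\varepsilon^{-2}$, while a random tree needs only $O(\varepsilon^{-1})$.

Sections 2 and 3 cover earlier work and definitions. Section 4 gives the construction, Section 5 gives the lower bounds and the analysis of kmeans, and Section 6 compares the resulting trade-offs. The proofs are collected in the Appendix.

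## 2 Related Work

Three lines of work are closest to ours. We know of no earlier dimension-free bounds that match in both the depth and the leaf size.

**Short expansions.** The count $\varepsilon^{-2}$ is familiar from Maurey's sampling argument [17], sparse SVMs [5], and greedy tensor approximation [8, 9]. Dimension-free rates for the Gaussian RKHS are studied in [10]. Recently, [15] showed how to compute about $\varepsilon^{-2}$ random features in time $\tilde O(d+\varepsilon^{-2})$. That result lowers the cost of each term, whereas we study the number of terms. Our leaf models use the random products of [14].

**Partitioning.** Trees with local models appear in [12, 13], and [20] proves statistical rates for partitioned kernel ridge regression. Clustering followed by Taylor expansion underlies the improved fast Gauss transform [23]. Random projection trees and 2-means trees have guarantees in terms of intrinsic dimension [6, 21], and [4] uses random splits for kernel approximation. For densities of polynomially decaying kernels, [3] combines partitions with coresets to obtain query time proportional to $1/\varepsilon$, with factors polynomial in $d$. Our tree consists of the random sign tests of [2], decoded by the linear estimator from one-bit compressed sensing [18].

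**Lower bounds.** Maiorov [16] bounded approximation by ridge functions in fixed dimension using orthogonal expansions and Warren's count of sign patterns [22]; see [11] for multivariate ridge functions. Our depth bound applies this idea on sections of the sphere. Our bound on the number of leaves also uses the halfspace containers of [1].

## 3 Background

**Kernel machines.** Fix $\gamma>0$ and let $K(x,u)=e^{-\gamma\|x-u\|^2}$. The data follow a distribution $\mu$ on the unit sphere $\mathbb S\subset\mathbb R^d$. On $\mathbb S\times\mathbb S$ we have $K(x,u)=\sum_r a_r\langle x,u\rangle^r$ with $a_r=e^{-2\gamma}(2\gamma)^r/r!$. The unit ball $\mathcal B$ of the RKHS therefore consists of the functions
$$f(x)=\sum_{r\ge0}\sqrt{a_r}\,T_r(x,\dots,x),\qquad \sum_r\|T_r\|^2\le1. \tag{1}$$
Here $T_r$ is a tensor of order $r$, which may be taken symmetric, and tensor norms are Frobenius norms. Finite kernel expansions are uniformly dense in $\mathcal B$, so our lower bounds also hold for them.

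**Leaf models.** An *$m$-term model* is a function $\sum_{j\le m}\beta_jK(x,u_j)$ with arbitrary $\beta_j\in\mathbb R$ and landmark points $u_j\in\mathbb R^d$. On $\mathbb S$, these are exactly the linear combinations of $m$ exponentials $e^{\langle v_j,x\rangle}$. We write $e_\nu(h,m)$ for the $L_2(\nu)$ distance from $h$ to the $m$-term models.

A product of kernel values is again a multiple of one exponential. Each monomial pseudo landmark feature of [12] thus counts as one term. The features that [12] derives from the triangle inequality are not covered.

**Divide-and-conquer predictors.** A *$(t,m)$-predictor* is a binary tree of depth at most $t$, with a halfspace test at each internal node and an $m$-term model at each leaf. Its *cost* is $t+m$. The best worst-case error is
$$\mathcal E(t,m)=\sup_{d,\ \mu,\ f\in\mathcal B}\ \ \inf_{(t,m)\text{-predictors }g}\ \mathbb E_\mu(f-g)^2 .$$

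Throughout, $c$ and $C$ are positive constants that depend only on $\gamma$ and on the integer $p$ or $q$ in the statement. We read $m^{-q/(q-1)}$ as $0$ when $q=1$.

## 4 Random Trees for Fast Prediction

The signs of $t$ random projections do not locate a high-dimensional point in Euclidean distance. They do estimate each fixed linear function of the point with variance $O(1/t)$. A product of $q+1$ independent errors of this kind has variance $O(t^{-(q+1)})$, which is enough for a Taylor expansion of order $q$. Algorithm 1 is built on this observation.

> **Algorithm 1: Divide and conquer with a random tree**
>
> **Input:** a model $f\in\mathcal B$ and integers $t,m,q$.
>
> **Construction:**
> 1. Draw $\zeta_1,\dots,\zeta_t\sim N(0,I_d)$ independently. All nodes at level $i$ test the sign of $\langle\zeta_i,x\rangle$.
> 2. At each leaf $\ell$, form the polynomial $P_\ell$ of Lemma 1.
> 3. Replace $P_\ell$ by an $m$-term model using Lemma 2.
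>
> **Prediction:** find the leaf $\ell(x)$ and evaluate its model.

For a polynomial $P(x)=\sum_rA_r(x,\dots,x)$ with symmetric $A_r$, let $\|P\|_{\mathrm c}=\sum_r\|A_r\|$.

**Lemma 1.** *Let $q,t\ge1$ and $f\in\mathcal B$. The leaves of the random tree can be given polynomials $P_\ell$ of degree at most $q$ such that, for every $x\in\mathbb S$,*
$$\mathbb E\big(f(x)-P_{\ell(x)}(x)\big)^2\le Ct^{-(q+1)},\qquad \mathbb E\|P_{\ell(x)}\|_{\mathrm c}^2\le C .$$

**Lemma 2.** *Let $q\ge1$ and $m\ge2$. For every polynomial $P$ of degree at most $q$ and every distribution $\nu$ on $\mathbb S$,*
$$e_\nu(P,m)^2\le C\|P\|_{\mathrm c}^2\,m^{-q/(q-1)}.$$

**Theorem 1.** *Let $q,t\ge1$ and $m\ge2$. For all $d$, $\mu$ and $f\in\mathcal B$, the random tree of depth $t$ satisfies*
$$\mathbb E_{\mathrm{tree}}\ \inf_g\ \mathbb E_\mu(f-g)^2\le C\big(t^{-(q+1)}+m^{-q/(q-1)}\big),$$
*where $g$ ranges over the $(t,m)$-predictors on that tree.*

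See Appendices 7.2 and 7.3 for the proofs. Theorem 1 concerns the compression of a known model in exact arithmetic. Its leaf models are derived from $f$ and may have large coefficients. We make no claim about training each leaf from its own labels.

## 5 Limits of the Divide-and-Conquer Framework

### 5.1 Depth

One might expect to improve on Theorem 1 by fitting the splits to the data or the model. In the worst case this gains only a constant factor.

**Theorem 2.** *Let $p\ge2$ and $t,m\ge1$. There are $d$ and $f\in\mathcal B$ such that, for $\mu$ uniform on $\mathbb S$, every $(t,m)$-predictor $g$ has*
$$\mathbb E_\mu(f-g)^2\ge c\min\{t^{-p},\,m^{-p/(p-1)}\}.$$
*The bound persists if each leaf may use any sum of $m$ continuous ridge functions $h_j(\langle v_j,x\rangle)$.*

Appendix 7.4 has the proof. The hard model is a form of degree $p$ that stays far from all short sums of ridge functions on every large section of the sphere.

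### 5.2 Number of leaves

A deep tree can have few leaves, so Theorem 2 does not yet bound the size of the tree. The next result does.

**Theorem 3.** *Let $p,\tau,k\ge2$. There are $d$ and $f\in\mathcal B$ such that, for $\mu$ uniform on $\{\pm d^{-1/2}\}^d$, every $(\tau,\tau)$-predictor $g$ with at most $k$ leaves has*
$$\mathbb E_\mu(f-g)^2\ge c\min\big\{(\log k\,\log\tau)^{-p},\ (\tau\log\tau)^{-p/(p-1)}\big\}.$$

Appendix 7.5 has the proof. A union bound over all possible leaves would be too costly, because specifying one halfspace on the cube can take order $d^2$ bits. We instead refine the tree so that most points lie in large cells with much shorter descriptions.

### 5.3 Kmeans trees

A *2-means tree* of depth $t$ for $\mu$ splits each node above depth $t$ by an optimal 2-means partition of its conditional distribution. Nodes carrying a point mass are not split. This is the binary clustering tree of [12] with every split solved exactly.

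**Theorem 4.** *Let $t\ge1$ and $m\ge2$.*

*(a) For all $d$, $\mu$ and $f\in\mathcal B$, every 2-means tree of depth $t$ admits $m$-term leaf models with mean squared error at most $C\log(4t)/(mt)$.*

*(b) Let $m\le t^q$ for an integer $q\ge1$. There are $d$, a uniform distribution $\mu$ on a finite subset of $\mathbb S$, and $f\in\mathcal B$ for which every 2-means tree of depth $t$, with any $m$-term leaf models, has mean squared error at least $c/(mt)$.*

Appendix 7.6 has the proof. In part (b), the tree spends all its levels on irrelevant coordinates whose variance is larger by only a constant factor. No rule for choosing the landmark points, including weighted kmeans, can repair the loss.

## 6 Comparison of the Trade-offs

Theorem 1, together with Theorem 2 for $p=q+1$ and (when $q\ge2$) for $p=q$, gives the staircase.

**Corollary 1.** *If $q\ge1$, $m\ge2$ and $t^{q-1}\le m<t^q$, then*
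$$c\big(t^{-(q+1)}+m^{-q/(q-1)}\big)\le\mathcal E(t,m)\le C\big(t^{-(q+1)}+m^{-q/(q-1)}\big).$$

For example, raising $m$ from $t^{3/2}$ to $t^2$ does not change the order of the optimal error. Table 1 compares this rate with Theorem 4. For $m=t^\theta$ with $q-1<\theta<q$, the optimal exponent is $\min\{q+1,\theta q/(q-1)\}$, read as $2$ when $q=1$. It strictly exceeds the 2-means exponent $\theta+1$. The two agree at positive integers $\theta$.

*Table 1: Worst-case mean squared error. The last row holds up to a factor $\log t$.*

| Terms per leaf | $2$ | $t$ | $t^{3/2}$ | $t^2$ | $t^{8/3}$ | $t^3$ |
|---|---|---|---|---|---|---|
| Optimal or random tree | $t^{-2}$ | $t^{-2}$ | $t^{-3}$ | $t^{-3}$ | $t^{-4}$ | $t^{-4}$ |
| 2-means tree | $t^{-1}$ | $t^{-2}$ | $t^{-5/2}$ | $t^{-3}$ | $t^{-11/3}$ | $t^{-4}$ |

**Corollary 2.** *Fix $1\le\alpha<2$ and let $p=\lfloor2/(2-\alpha)\rfloor+1$. Mean squared error $\varepsilon^2$ is always attainable at cost $O(\varepsilon^{-\alpha})$ with $\exp(O(\varepsilon^{-2/p}))$ leaves. As $\varepsilon\to0$, predictors of that cost and accuracy need $\exp(\Omega(\varepsilon^{-2/p}/\log(1/\varepsilon)))$ leaves in the worst case.*

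For the upper bound, use Theorem 1 with $q=p-1$, noting that $2(q-1)/q\le\alpha$ and $2/p\le\alpha$. For the lower bound, use Theorem 3. Since $\alpha p/(p-1)<2$, the second term of its minimum is much larger than $\varepsilon^2$, so the first must be $O(\varepsilon^2)$. Exponents $\alpha<1$ are ruled out by Theorem 2 with $p=2$.

In particular, a tree with polynomially many leaves in $1/\varepsilon$ has worst-case cost $\varepsilon^{-2+o(1)}$, the same exponent as no tree at all.

## 7 Appendix

### 7.1 Tools

We use four published results. Below, $\Pi_V$ is the orthogonal projection onto $V$.

**Fact 1** [22]. *If $N>L$, then $N$ real polynomials of degree at most $p$ in $L$ variables realize at most $(4epN/(L+1))^{L+1}$ sign vectors, with zero counted as positive.* Warren counts nonzero signs. This form follows by adding one new variable to all the polynomials.

**Fact 2** [7, Lemma 2.2]. *If $x$ is uniform on $\mathbb S$, $\dim V=t<d$ and $\beta>1$, then $\Pr(\|\Pi_Vx\|^2\ge\beta t/d)\le e^{t(1-\beta+\ln\beta)/2}$.*

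**Fact 3** [19, Proposition 2.1.1]. *If $A$ contains at least half of $\{\pm1\}^d$, then at most a fraction $2e^{-u^2/d}$ of the cube lies at Hamming distance $u$ or more from $A$.*

**Fact 4** [1, container lemma for halfspaces]. *For every finite $Z\subset\mathbb R^d$ and $0<\delta\le1/2$, there is a family of $(d/\delta)^{O(d)}$ subsets of $Z$ such that each halfspace $H$ has a member $Z'\supseteq H\cap Z$ with $|Z'\setminus H|\le\delta|Z|$.*

We also use an elementary inequality. If $w_1,\dots,w_r$ are independent random vectors with $\mathbb Ew_jw_j^T\preceq\lambda_jI$, then
$$\mathbb E\,T(w_1,\dots,w_r)^2=\Big\langle T,\Big(\bigotimes_j\mathbb Ew_jw_j^T\Big)T\Big\rangle\le\|T\|^2\prod_j\lambda_j. \tag{2}$$

**Lemma 3.** *For each $p$ there is an integer $B_p\ge2$ with the following property. If $\Psi:\mathbb R^L\to\mathbb R^N$ is a polynomial map of degree at most $p$ and $N\ge B_pL$, then some $\sigma\in\{\pm1\}^N$ satisfies $\|\sigma-\Psi(w)\|^2\ge N/4$ for all $w$.*

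*Proof.* For large $B_p$, Fact 1 shows that $\Psi$ has fewer than $e^{N/8}$ sign vectors. By Hoeffding's inequality, a random $\sigma$ differs from a given sign vector in fewer than $N/4$ places with probability at most $e^{-N/8}$. Some $\sigma$ therefore differs from each of them in at least $N/4$ places. Each such place contributes at least $1$ to the squared distance. □

### 7.2 Proof of Lemma 1

Fix $x\in\mathbb S$. The vectors $\xi_i=\sqrt{\pi/2}\,\operatorname{sign}(\langle\zeta_i,x\rangle)\zeta_i$ are independent, with $\mathbb E\xi_i=x$ and $\mathbb E\xi_i\xi_i^T=(\pi/2)I$. Given the tree, they depend on $x$ only through its leaf.

For $1\le r\le t$, choose $r$ disjoint groups of $\lfloor t/r\rfloor\ge t/(2r)$ levels. Let $\hat x_j$ be the mean of the $\xi_i$ in group $j$. These vectors are independent, and
$$\mathbb E(x-\hat x_j)(x-\hat x_j)^T\preceq(4r/t)I,\qquad\mathbb E\hat x_j\hat x_j^T\preceq5I.$$
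By multilinearity,
$$T_r(x,\dots,x)=\sum_{J\subseteq[r]}T_r(w_1^J,\dots,w_r^J),\qquad w_j^J=\begin{cases}x-\hat x_j,&j\in J,\\ \hat x_j,&j\notin J.\end{cases}$$
Let $P_{\ell,r}$ be the sum over $|J|\le q$. With the leaf $\ell$ held fixed, it is a polynomial in $x$ of degree at most $q$.

By (2), each omitted term has second moment at most $5^r(r/t)^{q+1}$. The remainder thus has root mean square at most $2^r5^{r/2}(r/t)^{(q+1)/2}$. The same bound holds for $r>t$ with $P_{\ell,r}=0$. Set $P_{\ell,0}=T_0$.

Expanding the differences $x-\hat x_j$ writes $P_{\ell,r}$ as a signed sum of at most $3^r$ forms. The tensor of each form is $T_r$ contracted with some of the $\hat x_j$. Applying (2) to each entry and summing bounds its expected squared norm by $5^r$. Symmetrization does not increase the norm, so
$$\big(\mathbb E\|P_{\ell(x),r}\|_{\mathrm c}^2\big)^{1/2}\le3^r5^{r/2}.$$

Take $P_\ell=\sum_r\sqrt{a_r}P_{\ell,r}$. Both claims follow from Minkowski's inequality, because $\sum_r\sqrt{a_r}\,b^r<\infty$ for every $b$. □

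### 7.3 Proofs of Lemma 2 and Theorem 1

On $\mathbb S$, the affine function $a+\langle v,x\rangle$ is the uniform limit of $a+(e^{h\langle v,x\rangle}-1)/h$ as $h\to0$. Hence
$$\text{a product of $r$ affine functions is a uniform limit of $2^r$-term models.} \tag{3}$$
Note also that $e_\nu(h_1+h_2,m_1+m_2)\le e_\nu(h_1,m_1)+e_\nu(h_2,m_2)$.

**Lemma 4.** *Let $T$ be symmetric of order $r\ge1$, and let $y=y(x)$ be an affine map with $\|y\|\le1$ on $\mathbb S$. Put $h(x)=T(x,\dots,x)-T(y,\dots,y)$. For every integer $s\ge0$,*
$$e_\nu(h,r2^rs)^2\le\frac{r^23^r}{\max(s,1)}\ \mathbb E_\nu\|T(x-y,\cdot)\|^2 .$$

*Proof.* By telescoping and symmetry, $h$ is a sum of $r$ terms $T(x-y,y_2,\dots,y_r)$ with each $y_j\in\{x,y\}$. The case $s=0$ follows from Cauchy–Schwarz.

For $s\ge1$, replace each $y_j$ in one such term by $\langle w_j,y_j\rangle w_j$, where the $w_j$ are independent standard Gaussian vectors. The replacement has mean $y_j$ and second moment $\|y_j\|^2I+2y_jy_j^T\preceq3I$. We obtain an unbiased estimate of the term that is a product of $r$ affine functions of $x$. By (2), its variance is at most $3^r\|T(x-y,\cdot)\|^2$.

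Average $s$ independent copies, and fix an outcome whose squared $L_2(\nu)$ error is at most its expectation. Now apply (3) and sum over the $r$ terms. □

*Proof of Lemma 2.* By (3), the affine part of $P$ needs two terms. This settles $q=1$.

For $q\ge2$, take an integer $s\ge1$ and let $b=\lfloor s^{1/(q-1)}\rfloor$. Consider the tensor $A_r$, where $2\le r\le q$. Let $\Pi$ project onto the top $b$ right singular vectors of the map $z\mapsto A_r(z,\cdot)$, with $\Pi=I$ if $b\ge d$. Then on $\mathbb S$,
$$\|A_r(x-\Pi x,\cdot)\|^2\le\frac{\|A_r\|^2}{b+1}\le\|A_r\|^2s^{-1/(q-1)}.$$

Expand the last $r-1$ arguments of $A_r(\Pi x,\dots,\Pi x)$ in a basis of the range of $\Pi$. This gives at most $b^{r-1}\le s$ products of $r$ linear functions, to which (3) applies. Lemma 4 with $y=\Pi x$ approximates the rest with squared error at most $C\|A_r\|^2s^{-q/(q-1)}$.

Altogether we use at most $C_0s$ terms, where $C_0$ depends only on $q$. Take $s=\lfloor m/C_0\rfloor$ if $m\ge C_0$, and use the zero model otherwise. □

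*Proof of Theorem 1.* In each leaf, apply Lemma 2 to $P_\ell$ and the conditional distribution of $\mu$. This gives
$$\inf_g\mathbb E_\mu(f-g)^2\le2\,\mathbb E_\mu\big(f(x)-P_{\ell(x)}(x)\big)^2+Cm^{-q/(q-1)}\,\mathbb E_\mu\|P_{\ell(x)}\|_{\mathrm c}^2 .$$
Average over the tree and use Lemma 1. □

### 7.4 Proof of Theorem 2

**The model.** Let $n=\lceil C_1\max\{t,m^{1/(p-1)}\}\rceil$, $d=pn$ and $N=n^p$, where $C_1\ge16$ depends only on $p$. Split $x$ into blocks $x^{(1)},\dots,x^{(p)}\in\mathbb R^n$. Call the $N$ monomials $x^{(1)}_{i_1}\cdots x^{(p)}_{i_p}$ *block monomials*.

Consider all forms
$$\sum_{j\le m}c_j\langle w_j,x\rangle^p+\sum_{a\le t}\langle b_a,x\rangle R_a(x), \tag{4}$$
where the $R_a$ are forms of degree $p-1$. Their block coefficients are polynomials of degree at most $p+1$ in at most $2md+2td^{p-1}$ parameters. For large $C_1$, this number is at most $N/B_{p+1}$.

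By Lemma 3, some $\sigma\in\{\pm1\}^N$ is at squared distance at least $N/4$ from all these coefficient vectors. Let $F$ be the sum of the block monomials with coefficients $\sigma$. By (1), $f=\sqrt{a_p/N}\,F$ belongs to $\mathcal B$. Predictors can be rescaled, so it suffices to bound the error of a predictor $g$ for $F$.

**One leaf.** For a leaf $\ell$, choose a $t$-dimensional subspace $V_\ell$ containing the normals of the tests on its path. Let $W=V_\ell^\perp$ and $D=d-t$. Membership in the leaf depends only on $y=\Pi_{V_\ell}x$. Given $y$, we have $x=y+\rho\theta$, where $\rho^2=1-\|y\|^2$ and $\theta$ is uniform on the unit sphere of $W$.

Fix such a $y$ in the leaf with $\rho>0$. We project $(F-g)(y+\rho\theta)$ onto the spherical harmonics of degree $p$ in $\theta$.

- The function $F(y+\rho\theta)$ has the same projection as $\rho^pF(\theta)$, since their difference has lower degree.
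- A ridge function with direction $v_j$ is invariant under the rotations of $W$ that fix $w_j=\Pi_Wv_j$. Its projection is zonal, and so is a multiple of the projection of $\langle w_j,\theta\rangle^p$. It vanishes if $w_j=0$.

The projection is therefore $\rho^pY(\theta)$, where $Y$ is a harmonic form on $W$ and
$$Y(z)=F(z)-\sum_jc_j\langle w_j,z\rangle^p-\|z\|^2U(z),\qquad z\in W,$$
for some numbers $c_j$ and some form $U$ of degree $p-2$.

Let $b_1,\dots,b_t$ be an orthonormal basis of $V_\ell$. Both $F(x)-F(\Pi_Wx)$ and $\|x\|^2-\|\Pi_Wx\|^2$ lie in the ideal generated by the $\langle b_a,x\rangle$. Hence
$$Y(\Pi_Wx)=F(x)-(\text{a form of type (4)})-\|x\|^2U(\Pi_Wx).$$
Every monomial of the last term contains a square, so that term has no block monomials. The block coefficients of $Y(\Pi_Wx)$ thus have squared sum at least $N/4$.

A block monomial with coefficient $a$ contributes $a^2/p!$ to the squared norm of the symmetric tensor of a form. Thus $p!\,\|Y\|^2\ge N/4$. The standard norm formula for harmonic forms now gives
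$$\mathbb E_\theta(F-g)^2\ge\rho^{2p}\,\mathbb E_\theta Y^2=\frac{\rho^{2p}\,p!\,\|Y\|^2}{D(D+2)\cdots(D+2p-2)}\ge\frac{\rho^{2p}N}{4(3d)^p}.$$

**All leaves.** Since $d\ge16t$, Fact 2 with $\beta=8$ gives $\Pr(\|\Pi_{V_\ell}x\|^2\ge1/2)\le e^{-2t}$ for each leaf. There are at most $2^t$ leaves. With probability at least $1/2$, the point $x$ therefore has $\rho^2\ge1/2$ in its own leaf. After rescaling, the error for $f$ is at least $a_p/(8(6d)^p)$, which is the claimed bound. □

### 7.5 Proof of Theorem 3

We may assume $k\le2^\tau$. Put
$$n=\big\lceil C_1\max\{\log k\log\tau,\ (\tau\log\tau)^{1/(p-1)}\}\big\rceil,\qquad d=pn,\qquad N=n^p.$$
Constants in $O(\cdot)$ depend only on $p$, and not on $C_1$. Since $\log(d\tau)=O(\log\tau+\log C_1)$, a large $C_1$ makes both
$$\frac{\log k\,\log\tau}{n}\quad\text{and}\quad\frac{\tau d\log(d\tau)}{N} \tag{5}$$
as small as we need. We work on the cube $Q=\{\pm1\}^d$, writing $x=\omega/\sqrt d$.

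**Step 1: refining the tree.** For a nonempty $Z\subseteq Q$, apply Fact 4 with $\delta=1/(4\tau)$ to a halfspace $H$ and to its complement. Call the two containers $Z_1$ and $Z_2$. They give a partition of $Z$ into
$$Z^+=Z\setminus Z_2\subseteq H,\qquad Z^-=Z\setminus Z_1\subseteq H^c,\qquad Z^0=Z_1\cap Z_2,$$
with $|Z^0|\le|Z|/(2\tau)$. For each $Z$, fix a list of $(d\tau)^{O(d)}$ such partitions that serves all halfspaces.

Call a set *simple* if it can be reached from $Q$ in at most $2\tau+2$ steps, each of which passes to a part of a listed partition. There are $\exp(O(\tau d\log(d\tau)))$ simple sets. They do not depend on the model or the predictor.

Given the tree of a predictor, start with $Q$ at its root. At an internal node, partition the current set according to the node's halfspace. Send $Z^+$ and $Z^-$ to the corresponding children, and process $Z^0$ again at the same node. Call the latter move a *stall*. Stalls shrink the set, so the process ends with a partition of $Q$ into pieces, each contained in one leaf.

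A piece with $r$ stalls is determined by its leaf and the depths of its stalls. There are at most $k\tau^r$ such pieces, each of density at most $(2\tau)^{-r}$. Let $r_0=\lceil\log_2k\rceil+2\le\tau+2$. The pieces with more than $r_0$ stalls have total density at most $k2^{-r_0}\le1/4$.

The other pieces are simple, and there are at most $J=k\tau^{r_0+1}$ of them. Call a set *large* if its density is at least $1/(4J)$, and note that $\log(4J)=O(\log k\log\tau)$. Discarding the pieces that are not large loses density at most $1/4$. Thus **at least half of $Q$ is covered by disjoint large simple sets, each inside one leaf.**

**Step 2: large sets avoid subspaces.** Split $\omega$ into $p$ blocks, and let
$$\chi(\omega)=N^{-1/2}\,\omega^{(1)}\otimes\cdots\otimes\omega^{(p)}.$$
This is a unit vector in $\mathbb R^N$ with $\mathbb E\chi\chi^T=I/N$.

Let $M=\lfloor N/32\rfloor$, and let $V$ be a subspace of dimension at most $M$. By Markov's inequality, $\|\Pi_V\chi\|\le1/4$ on at least half of $Q$. Changing at most $n/(64p^2)$ coordinates moves each normalized block by at most $1/(4p)$, and so moves $\chi$ by at most $1/4$. Fact 3 gives
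$$\Pr(\|\Pi_V\chi\|>1/2)\le2e^{-n/(4096p^5)}.$$
By (5), every large set $Z$ therefore satisfies
$$\Pr_{\omega\in Z}(\|\Pi_V\chi(\omega)\|>1/2)\le2^{-8}. \tag{6}$$

**Step 3: a fixed large set is hard.** Let $\sigma\sim N(0,I_N)$, $F(\omega)=\langle\sigma,\chi(\omega)\rangle$ and $\eta=2^{-9}$. Call a large set $Z$ *easy* if $\|\sigma\|\le2\sqrt N$ and some $\tau$-term model $g$ has $\mathbb E_Z(F-g)^2\le\eta^2/4$. We claim that
$$\Pr_\sigma(Z\text{ is easy})\le2^{-M}\exp(O(\tau d\log d)). \tag{7}$$

Draw $\omega_1,\dots,\omega_M$ uniformly from $Z$, independently of each other and of $\sigma$. Call $i$ *fresh* if the projection of $\chi(\omega_i)$ onto the span of the earlier vectors has norm at most $1/2$. By (6), the probability that more than $M/4$ indices are not fresh is at most $2^M(2^{-8})^{M/4}=2^{-M}$.

Now fix the sample. Let $\hat g$ be $g$ rounded down to the grid $\eta\mathbb Z\cap[-3\sqrt N,3\sqrt N]$, with $\hat g=0$ below the grid. On the cube, each term of $g$ has the form $\beta\prod_{j:\omega_j=1}b_j$. Hence $g(\omega_i)$ is a polynomial of degree at most $d+1$ in $\tau(d+1)$ parameters. Apply Fact 1 to the differences between these polynomials and the grid points. It shows that the vector $(\hat g(\omega_i))_{i\le M}$ takes at most $\exp(O(\tau d\log d))$ values.

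For a fresh $i$, the value $F(\omega_i)$ given all earlier values is Gaussian with variance at least $3/4$. It falls within $2\eta$ of a prescribed number with probability at most $2\eta=2^{-8}$. For one rounded vector, the probability of such agreement at $M/4$ or more fresh indices is thus at most $2^M(2^{-8})^{M/4}=2^{-M}$.

Suppose finally that $\sigma$ makes $Z$ easy, with witness $g$. Then $|F-g|>\eta$ on at most a quarter of $Z$. With probability at least $1/2$, at least half of the sample has $|F-g|\le\eta$. Since $|F|\le2\sqrt N$, these points also have $|F-\hat g|\le2\eta$. In that case, either more than $M/4$ indices are not fresh, or some rounded vector agrees with $F$ at $M/4$ or more fresh indices. The two bounds above give (7).

**Step 4: conclusion.** By (5), (7) and the count in Step 1, the probability that some large simple set is easy is at most $1/2$. Also $\Pr(\|\sigma\|>2\sqrt N)\le1/4$. Fix $\sigma$ outside both events, and put
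$$f(x)=\frac{\sqrt{a_p}}{2\sqrt N}\,\big\langle\sigma,\ x^{(1)}\otimes\cdots\otimes x^{(p)}\big\rangle\in\mathcal B .$$
Then $f(\omega/\sqrt d)=\tfrac12\sqrt{a_p}\,d^{-p/2}F(\omega)$. By Step 1, every predictor in the theorem has error at least $a_p\eta^2d^{-p}/32$. The choice of $d$ gives the result. □

### 7.6 Proof of Theorem 4

Consider a node with distribution $\nu$ and mean $\bar x$, and let $z=x-\bar x$. Splitting it along a set $A$ lowers the kmeans objective by
$$G(A)=\frac{\|\mathbb E_\nu z\mathbf 1_A\|^2}{\nu(A)(1-\nu(A))}. \tag{8}$$
An optimal 2-means split attains the maximum $G_\nu$ of this quantity. For a point mass, set $G_\nu=0$.

**Part (a).** Let $v$ be a unit vector and $u>0$. Taking $A=\{\pm\langle v,z\rangle>\sqrt u\}$ in (8) gives $\nu(\langle v,z\rangle^2>u)\le2G_\nu/u$. Since $\|z\|\le2$, integration bounds the top eigenvalue $\lambda_\nu$ of the covariance by
$$\lambda_\nu\le\frac1t+\int_{1/t}^4\frac{2G_\nu}{u}\,du=\frac1t+2G_\nu\ln(4t).$$
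The objective at the root is at most $1$. So at one of the levels $0,\dots,t-1$, the $\mu$-weighted average of $G_\nu$ is at most $1/t$. At that level, the average of $\lambda_\nu$ is at most $3\ln(4t)/t$.

At a node of this level, the tensors in (1) satisfy $\mathbb E_\nu\|T_r(z,\cdot)\|^2\le\lambda_\nu$. Apply Lemma 4 to each $T_r$ with $r\ge1$, taking $y=\bar x$ and $s_r=\lfloor(m-1)/(r4^r)\rfloor$. This uses at most $m-1$ terms. One more term represents the constant $\sum_r\sqrt{a_r}\,T_r(\bar x,\dots,\bar x)$. Since $\max(s_r,1)\ge(m-1)/(2r4^r)$,
$$e_\nu(f,m)\le\sum_{r\ge1}\sqrt{a_r}\,r\,3^{r/2}\Big(\frac{2r4^r\lambda_\nu}{m-1}\Big)^{1/2}\le C\sqrt{\lambda_\nu/m}.$$
Give each leaf the model of its ancestor at this level, and average over the nodes. Leaves above this level carry point masses and can be fitted exactly.

**Part (b).** Let $p=q+1$ and $n=pB_pt$. The shift by $(1,\dots,1)$ divides $\mathbb Z_n^p$ into $n^q\ge pB_pm$ orbits of size $n$. Let $\Omega$ be a union of $pB_pm$ orbits, so that $N=|\Omega|=pB_pmn$. Each coordinate of a uniform $i\in\Omega$ is uniform on $\mathbb Z_n$.

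Let $\mu$ be the law of the unit vector
$$x=\Big(\frac{h}{\sqrt{2t}},\ \frac{e_{i_1}}{\sqrt{2p}},\dots,\frac{e_{i_p}}{\sqrt{2p}}\Big)\in\mathbb R^{t+pn},$$
where $h\in\{\pm1\}^t$ and $i\in\Omega$ are independent and uniform, and the $e_j$ are the standard basis vectors of $\mathbb R^n$. By Cauchy–Schwarz, the covariance of the last $pn$ coordinates is at most $I/(2n)$. Each of the first $t$ coordinates has the larger variance $1/(2t)$.

We show by induction that every split fixes one more coordinate of $h$. Suppose a node at depth less than $t$ is obtained by fixing coordinates of $h$. The top eigenvalue of its covariance is $1/(2t)$, and the top eigenspace is spanned by the free coordinates of $h$.

Let $\psi$ be the standardized indicator of a set $A$. For a suitable unit vector $v$, (8) gives
$$G(A)=(\mathbb E\langle v,z\rangle\psi)^2\le\mathbb E\langle v,z\rangle^2\le\frac1{2t}.$$
Splitting on a free coordinate attains equality. Conversely, equality forces $v$ into the top eigenspace and makes $\langle v,z\rangle$ proportional to $\psi$, hence two-valued. A sum of independent signs with two or more nonzero coefficients takes at least three values. So $v$ is a coordinate direction, which completes the induction.

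In every leaf, therefore, $h$ is fixed and $i$ is still uniform on $\Omega$. An $m$-term model takes values of the form $\sum_{l\le m}\prod_{j\le p}b_{l,j,i_j}$ there. This is a polynomial map of degree $p$ from $pmn=N/B_p$ parameters to $\mathbb R^\Omega$, and its image is closed under scaling. Choose $\sigma\in\{\pm1\}^\Omega$ for this map by Lemma 3, and define
$$f(x)=\sqrt{a_p/N}\,\sum_{i\in\Omega}\sigma_i\,x^{(1)}_{i_1}\cdots x^{(p)}_{i_p}\in\mathcal B,$$
where $x^{(1)},\dots,x^{(p)}$ are the last $p$ blocks of $x$.

At a data point with index $i$, this function equals $\sigma_i\sqrt{a_p/N}\,(2p)^{-p/2}$. The mean squared error in every leaf is thus at least $a_p(2p)^{-p}/(4N)$. Since $N=(pB_p)^2mt$, this is $c/(mt)$. □
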